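# MINTY VARIATIONAL INEQUALITIES AND MONOTONE TRAJECTORIES: A PROOF BY THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Crespi and Rocca [4] studied projected differential inclusions on a closed convex set $K\subseteq\mathbb R^n$, governed by an upper semi-continuous map with nonempty compact convex values. They proved that an equilibrium $x^*$ solves the weak Minty variational inequality if every point of $K$ is the origin of a trajectory along which the distance to $x^*$ does not increase. We derive this theorem from the triangle inequality and a one-line differential estimate. The proof holds in any real Hilbert space, and it needs neither convex values nor the assumption that $x^*$ is an equilibrium. The same estimate gives their result in the opposite direction and, in finite dimension, their convergence result.

*Key words and phrases:* Minty variational inequalities, projected differential inclusions, monotone trajectories, triangle inequality.

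*2020 Mathematics Subject Classification.* 34A60, 47J20, 49J40.

## 1. INTRODUCTION

Variational inequalities describe the rest points of projected dynamical systems [6], and those of Minty type also carry information on stability. For single-valued operators this link was studied by Pappalardo and Passacantando [8], and the survey [9] characterizes global monotone attractors by a Minty inequality. Crespi and Rocca [4] treated set-valued operators. Their main results are the following.

- Along every trajectory, the distance to a solution of the strong Minty inequality is non-increasing [4, Theorem 3.1].
- Conversely, an equilibrium solves the weak Minty inequality if a trajectory with this property starts from each point [4, Theorem 3.3].
- A strict solution of the strong inequality is the only equilibrium and attracts all trajectories defined on $[0,+\infty)$ [4, Proposition 3.4].

The converse is the substantial part, because the normal cone term of the inclusion has the wrong sign for it. The proof in [4] removes this term by working in the relative interior of $K$. There it rewrites the problem as an inclusion projected on a subspace, applies a theorem of Aubin and Cellina [1] on Liapunov functions, and decomposes the resulting vector by a further result on projections. A compactness argument then reaches the relative boundary.

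None of these steps is necessary. Suppose the Minty inequality fails at $y$, and start a trajectory on the segment from $x^*$ to $y$, close to $y$. If we differentiate the distance to $y$, instead of the distance to $x^*$, the normal term has the right sign, and we find that the trajectory approaches $y$. But a point of the segment cannot approach one end without receding from the other.

The ingredients have precedents. Moving along a segment is Minty's device [7]. Starting a flow at an intermediate point and comparing it with both ends is how Daneri and Savaré [5] deduce geodesic convexity from an evolution variational inequality. We know of no earlier use of that idea for the present problem. For the first and third results above we keep the Liapunov computation of [4] and only shorten its presentation.

Section 2 contains the definitions and the elementary facts we need. The three results are proved in Section 3, where we also correct a small inaccuracy in the statement of the third. Section 4 applies the third to gradient inclusions.

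## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space with its norm topology, and:

i) $K\subseteq H$ is nonempty, closed and convex;

ii) $F:K\to2^H$ has nonempty compact values and is upper semi-continuous (u.s.c.), that is, every open set containing $F(z)$ contains $F(z')$ for all $z'\in K$ near $z$.

The setting of [4] is the case $H=\mathbb R^n$ with convex values. We write
$$\sigma(z,d)=\max_{\xi\in F(z)}\langle \xi,d\rangle,\qquad z\in K,\ d\in H.$$
This function is positively homogeneous in $d$. The next fact is a case of Berge's maximum theorem [2].

**Lemma 2.1.** *The real function $\sigma$ is upper semi-continuous on $K\times H$.*

*Proof.* Fix $(z,d)$ and $\varepsilon>0$, and let $M=\max_{\xi\in F(z)}\|\xi\|$. For $z'$ near $z$, each element of $F(z')$ lies within $\varepsilon$ of $F(z)$. Hence $\sigma(z',d')\le\sigma(z,d)+M\|d'-d\|+\varepsilon\|d'\|$. Let $(z',d')\to(z,d)$ and then $\varepsilon\to0$. □

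### 2.1. Differential Inclusions.

The normal cone to $K$ at $z\in K$ is
$$N(K,z)=\{n\in H:\langle n,y-z\rangle\le0\ \ \forall y\in K\}.$$

**Definition 2.1.** A *trajectory* is a locally absolutely continuous function $x(\cdot)$ with values in $K$, defined on an interval of positive length with first point $0$, such that
$$x'(t)\in-F(x(t))-N(K,x(t))\quad\text{for a.a. }t.\tag{DVI}$$
A point $z\in K$ is an *equilibrium* if $0\in F(z)+N(K,z)$.

**Definition 2.2.** For $y\in K$ put $V_y(z)=\frac12\|z-y\|^2$. A trajectory is *monotone* w.r.t. $V_y$ if $t\mapsto V_y(x(t))$ is non-increasing.

**Lemma 2.2.** *For every trajectory and every $y\in K$, the function $V_y(x(\cdot))$ is locally absolutely continuous, and*
$$\frac{d}{dt}V_y(x(t))\le\sigma\big(x(t),\,y-x(t)\big)\quad\text{for a.a. }t.\tag{2.1}$$

*Proof.* The first claim holds because $V_y$ is Lipschitz on bounded sets. For a.a. $t$ we have $x'(t)=-\xi-n$ with $\xi\in F(x(t))$ and $n\in N(K,x(t))$. The derivative is then $\langle\xi,y-x(t)\rangle+\langle n,y-x(t)\rangle$, and the second term is at most $0$. □

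### 2.2. Variational Inequalities.

**Definition 2.3.** A point $x^*\in K$ solves the *strong Minty variational inequality* if $\langle\xi,y-x^*\rangle\ge0$ for all $y\in K$ and all $\xi\in F(y)$. Equivalently,
$$\sigma(y,x^*-y)\le0\qquad\forall y\in K.\tag{SMVI}$$
It is a *strict* solution if the inequality is strict for all $y\ne x^*$.

**Definition 2.4.** A point $x^*\in K$ solves the *weak Minty variational inequality* if for each $y\in K$ some $\xi\in F(y)$ satisfies $\langle\xi,y-x^*\rangle\ge0$. Equivalently,
$$\sigma(y,y-x^*)\ge0\qquad\forall y\in K.\tag{WMVI}$$

Every solution of (SMVI) solves (WMVI). The following form of Minty's lemma (compare [4, Lemma 2.10]) is used only in part i) of Proposition 3.4.

**Lemma 2.3.** *If $x^*$ solves (WMVI) and $F(x^*)$ is convex, then $x^*$ is an equilibrium.*

*Proof.* For $y\in K$ and $s\in(0,1)$, (WMVI) and homogeneity give $\sigma(x^*+s(y-x^*),\,y-x^*)\ge0$. Letting $s\to0$, we get $\sigma(x^*,y-x^*)\ge0$ by Lemma 2.1. Hence $\sigma(x^*,\cdot)\ge0$ on the closed convex cone $C$ generated by $K-x^*$, whose polar is $N=N(K,x^*)$.

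If $F(x^*)$ did not meet $-N$, strict separation would give $d$ with $\sigma(x^*,d)<\inf_{n\in N}\langle-n,d\rangle$. Since $N$ is a cone, this infimum must be $0$. Then $d\in C$ by the bipolar theorem, and $\sigma(x^*,d)<0$, a contradiction. □

## 3. MINTY INEQUALITIES AND MONOTONE TRAJECTORIES

**Theorem 3.1.** *If $x^*\in K$ solves (SMVI), then every trajectory is monotone w.r.t. $V_{x^*}$.*

*Proof.* Take $y=x^*$ in (2.1). The right-hand side is at most $0$ by (SMVI). □

The converse, which is the main theorem, comes from the same estimate with the other end of the segment as test point.

**Theorem 3.2.** *Let $x^*\in K$. If every point of $K$ is the initial point of a trajectory that is monotone w.r.t. $V_{x^*}$, then $x^*$ solves (WMVI).*

*Proof.* Suppose that $\sigma(y,y-x^*)<0$ for some $y\in K$. By Lemma 2.1 we can choose $p=y-s(y-x^*)\in K$, with $s\in(0,1)$ small, so that $\sigma(p,y-x^*)<0$. Since $y-p=s(y-x^*)$, we have $\sigma(p,y-p)<0$.

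Let $x(\cdot)$ be a trajectory from $p$ that is monotone w.r.t. $V_{x^*}$. By Lemma 2.1 again, $\sigma(x(t),y-x(t))<0$ on some interval $[0,\tau]$ with $\tau>0$. Thus (2.1) gives $\|y-x(\tau)\|<\|y-p\|$, while monotonicity gives $\|x(\tau)-x^*\|\le\|p-x^*\|$. Therefore
$$\|y-x^*\|\le\|y-x(\tau)\|+\|x(\tau)-x^*\|<\|y-p\|+\|p-x^*\|=\|y-x^*\|,$$
which is impossible. □

**Remark 3.3.**

i) Theorem 3.2 contains [4, Theorem 3.3], where in addition $H=\mathbb R^n$, the values of $F$ are convex and $x^*$ is an equilibrium. It also covers sets with empty relative interior, such as the positive cone of $\ell^2$, on which an argument through relative interior points cannot start.

ii) The passage from $y$ to $p$ is needed. Take $K=[-1,1]$, $F(z)=\{-z\}$ and $x^*=0$. The Minty inequality fails at $y=1$, yet the constant function $1$ is a monotone trajectory.

We turn to strict solutions.

**Proposition 3.4.** *Let $x^*$ be a strict solution of (SMVI). Then:*

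i) *no point other than $x^*$ is an equilibrium, and $x^*$ is one if $F(x^*)$ is convex;*

ii) *along every trajectory, $V_{x^*}(x(t))$ decreases strictly as long as $x(t)\ne x^*$, and a trajectory that reaches $x^*$ stays there;*

iii) *if $H=\mathbb R^n$, every trajectory defined on $[0,+\infty)$ converges to $x^*$.*

*Proof.* Put $g(z)=\sigma(z,x^*-z)$. This function is upper semi-continuous on $K$, negative for $z\neq x^*$, and zero at $x^*$. Along any trajectory, $v(t)=V_{x^*}(x(t))$ satisfies $v'(t)\le g(x(t))$ a.e. by (2.1). Since $v\ge0$, this proves ii).

An equilibrium is a constant trajectory, so by ii) it can only be $x^*$. Together with Lemma 2.3, this proves i).

For iii), suppose that the non-increasing function $v$ has a limit $\alpha>0$. The trajectory then stays in the compact set $\{z\in K:\alpha\le V_{x^*}(z)\le v(0)\}$, on which $g$ attains a maximum $-m<0$. Hence $v(t)\le v(0)-mt$ for all $t$, contradicting $v\ge0$. □

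**Remark 3.5.** In [4, Proposition 3.4], strict monotonicity is asserted on all of $[0,+\infty)$. It has to be read as in ii), because the constant $x^*$ is a trajectory, and other trajectories may reach $x^*$ in finite time. For example, let $K=\mathbb R$ and let $F$ be the subdifferential of $|\cdot|$. Then $0$ is a strict solution of (SMVI), and $x(t)=\max\{1-t,0\}$ is a trajectory.

## 4. AN APPLICATION: GRADIENT INCLUSIONS

Let $f$ be locally Lipschitz on an open subset of $\mathbb R^n$ containing $K$. Clarke's generalized gradient $\partial_Cf$ is u.s.c. with nonempty compact convex values [3, Section 2.1], so Section 3 applies to $F=\partial_Cf$. We recover the convergence statement of [4, Proposition 4.6] (see also [4, Remark 4.7]).

**Corollary 4.1.** *If $x^*$ is a strict solution of (SMVI) for $F=\partial_Cf$, then $x^*$ is the only minimizer of $f$ on $K$, and every trajectory defined on $[0,+\infty)$ converges to it.*

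*Proof.* Let $y\in K$, $y\ne x^*$. Lebourg's mean value theorem [3, Theorem 2.3.7] gives a point $z$ strictly between $x^*$ and $y$, and $\xi\in\partial_Cf(z)$, with $f(y)-f(x^*)=\langle\xi,y-x^*\rangle$. This number is a positive multiple of $\langle\xi,z-x^*\rangle>0$. Convergence is Proposition 3.4 iii). □

## REFERENCES

[1] J.P. AUBIN AND A. CELLINA, *Differential Inclusions*, Springer, Berlin, 1984.

[2] C. BERGE, *Topological Spaces*, Oliver and Boyd, Edinburgh, 1963.

[3] F.H. CLARKE, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[4] G.P. CRESPI AND M. ROCCA, Minty variational inequalities and monotone trajectories of differential inclusions, *J. Inequal. Pure Appl. Math.*, **5**(2) (2004), Art. 48.

[5] S. DANERI AND G. SAVARÉ, Eulerian calculus for the displacement convexity in the Wasserstein distance, *SIAM J. Math. Anal.*, **40** (2008), 1104–1122.

[6] P. DUPUIS AND A. NAGURNEY, Dynamical systems and variational inequalities, *Ann. Oper. Res.*, **44** (1993), 9–42.

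[7] G.J. MINTY, On the generalization of a direct method of the calculus of variations, *Bull. Amer. Math. Soc.*, **73** (1967), 314–321.

[8] M. PAPPALARDO AND M. PASSACANTANDO, Stability for equilibrium problems: from variational inequalities to dynamical systems, *J. Optim. Theory Appl.*, **113** (2002), 567–582.

[9] M. PASSACANTANDO, Stability of equilibrium points of projected dynamical systems, *Optimization and Control with Applications* (L. Qi, K. Teo, X. Yang eds.), Springer, 2005, 407–421.
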